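# Nonparametric Regression without the Sampling Points

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Randomly sampled data are often sorted and then analyzed as if they were equispaced, so that the sampling points are never used. We ask when these points can be discarded with no loss of information. For Gaussian regression with $n$ uniform random points in the $d$-dimensional cube and a periodic regression function of Hölder smoothness $\alpha$, there is a sharp threshold. Some ordering of the responses, computed from the design alone, is by itself asymptotically equivalent to the full data in Le Cam's sense if and only if $\alpha>\max(d/2,\,d^2/8)$. Strictly below the threshold, the number of bits that must be kept about the design is of order $n\log n$. Sorting is the wrong ordering: for $d=1$ and $1/2<\alpha\le1$ it must be supplemented by $\gg n^{1/\alpha-1}$ bits. For $d=1$ and $\alpha>1/2$, another simple ordering, which drops slightly more than $\sqrt n$ observations, makes the responses asymptotically indistinguishable from equispaced data in total variation.

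## 1 Introduction

The fastest regression algorithms take a list of responses as input and assume that it comes from a grid. Cai and Brown (1999) showed that wavelet thresholding stays within a logarithm of the minimax rate when it is given the sorted responses from a uniform random design. Chicken (n.d.) removed the logarithm with the block thresholding of Cai (1999), and allowed other sampling processes. Both results concern a particular estimator under squared error, and both need $\alpha\ge1/2$. Sorted samples at unknown locations have also been studied for bandlimited signals (Kumar, 2013).

Le Cam equivalence compares experiments for all procedures and all bounded losses at once. Brown and Low (1996), Brown et al. (2002) and Reiß (2008) proved that equispaced and uniform random designs are equivalent to white noise when $\alpha>d/2$. Brown and Zhang (1998) showed that equivalence can fail at the boundary. However, the transformations for random designs make full use of the sampling points. Reiß (2008, Remark 2.7) points out that his direct comparison with a grid does not apply to them.

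This paper determines when the sampling points can be discarded under Le Cam's standard. The new freedom we exploit is the choice of the order in which the responses are listed.

- If $\alpha>\max(d/2,d^2/8)$, a suitable list loses nothing asymptotically. Otherwise every list loses information, even when supplemented by $O(n)$ bits about the design (Theorem 1).
- For $d=1$ and $1/2<\alpha\le 1$, the sorted list can be repaired with $B$ extra bits if and only if $B/n^{1/\alpha-1}\to\infty$ (Theorem 2).
- For $d=1$ and $\alpha>1/2$, a list of all but $r$ responses can be given the law of equispaced data, up to vanishing total variation, as soon as $r/\sqrt n\to\infty$. Every equispaced estimator, test and confidence band then applies unchanged (Theorem 3).
- For $0<\alpha\le1/2$, block thresholding of that same list keeps its equispaced risk, up to an error of smaller order than the minimax rate (Theorem 3).

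The value $d^2/8$ has the following explanation. A place in a list can locate a point only to within about $n^{-1/d}$. At the usual bandwidth $h=n^{-1/(2\alpha+d)}$, this wastes a fraction $(n^{-1/d}/h)^2$ of the information on each of $h^{-d}$ coefficients. The waste becomes visible when that fraction reaches $h^{d/2}$, which happens at $\alpha=d^2/8$.

## 2 Model

The full data are the pairs $(X_i,y_i)$, where
$$y_i=f(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$
The $X_i$ are iid uniform on $[0,1)^d$, the $\varepsilon_i$ are iid standard normal and independent of the design, and $\sigma>0$ is fixed and known. The function $f$ lies in the periodic Hölder ball $\Lambda^\alpha(M)$ of Section 4.

A *$B$-bit record* is made as follows. From the design, and possibly from auxiliary randomness independent of the noise, one chooses a permutation $\pi$ and a message $W$ with at most $2^B$ possible values. The statistician receives only
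$$(W,\ y_{\pi(1)},\dots,y_{\pi(n)}).$$
Neither $\pi$ nor the locations $Z_i=X_{\pi(i)}$ are observed. When $B=0$, the record is just a list of responses.

The *loss* of a record is
$$\delta_n=\inf_{\mathcal K}\ \sup_{f\in\Lambda^\alpha(M)}\mathrm{TV}\big(\mathcal K P_f^{\rm record},\,P_f^{\rm full}\big),$$
where $\mathcal K$ ranges over Markov kernels. Since the record can be produced from the full data, $\delta_n$ is the Le Cam distance between the two experiments. Any risk function attainable from the full data, for a loss with values in $[0,1]$, is attainable from the record to within $\delta_n$.

Throughout, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean or $L^2$ norm. In Sections 6.2–6.4, distances between sampling points are taken modulo one. The volume of a cell $I$ is $|I|$ and its center is $t_I$. Positive constants $c,C$ do not depend on $n$ or $f$, and $n$ is taken large. We put
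$$h=n^{-1/(2\alpha+d)},\qquad \lambda=\log n.$$

## 3 The Orderings

### 3.1 The halving order

Let $d=1$ and $N=n-r$, with $r\le n/4$ and $r/\sqrt n\to\infty$. Divide $[0,1)$ into $N$ equal *slots*. Starting from $[0,1)$, repeatedly split each interval of $m\ge2$ slots into halves of $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ slots. Let $K=2^{j_*}$ be the largest power of two with $K^2\le r/\sqrt n$.

Each observation carries a *working position*, initially $X_i$.

1. In each of the $K$ intervals of depth $j_*$, retain at random as many observations as the interval has slots. Fill any shortage with observations not retained elsewhere, giving them fresh uniform working positions in the interval.
2. For $j=j_*,j_*+1,\dots$, consider each interval of depth $j$ that is split. If one half holds $D>0$ more observations than it has slots, choose $D$ of them at random and give them fresh uniform working positions in the other half.

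At the end each slot holds one observation. List the responses by slot. Recursive halving is familiar from the matching theory of Ajtai, Komlós and Tusnády (1984). Here each imbalance is corrected by moving a few observations a long way, whereas sorting moves all of them.

### 3.2 The balanced order

This construction works in every dimension. It divides the observations into groups of predetermined sizes, each of which is nearly an exact quadrature rule for a cell. Points left over in small cells are used in larger ones.

Let $\mathcal P$ be the space of polynomials of total degree less than $\alpha$. Fix an integer $b\ge16$ so large that, when a cube is cut into $b^d$ equal children, every $g\in\mathcal P$ satisfies $|g|\ge\frac12\sup|g|$ throughout some child. Such a $b$ exists by equivalence of norms on $\mathcal P$.

Level $j$ consists of $K_j=b^{jd}$ cells of side $s_j=b^{-j}$. Put $u_j=\lambda(K_j/n)^{1/2}$. Let $J$ be the largest integer with $u_{J+1}\le1$, and let $j_0$ be the smallest with $s_{j_0}\le h$.

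Set $p_{J+1}=1$. For $j=J,\dots,j_0$, let $m_j$ be the largest integer such that
$$p_j:=p_{j+1}-q_j\ge u_j,\qquad\text{where } q_j:=m_jK_j/n.$$
Each cell of level $j$ will receive $m_j$ points, and $p_j$ is the fraction of the sample still unused after that level. Since $K_j/n\le u_j$,
$$u_j\le p_j\le2u_j,\qquad c\le p_j/p_{j+1}\le\tfrac12,\qquad q_j\le Cu_j.\tag{2}$$

The levels are processed from $J$ down to $j_0$. At the start of level $j$, let $\sum_I$ denote summation over the unused points in $I$, and set
$$e(I,g)=\sum\nolimits_I g(X_i)-np_{j+1}\int_Ig.$$
Check that
$$|e(I,g)|\le\lambda^{-1/4}\,np_{j+1}|I|\sup_I|g|\tag{3}$$
for all $g\in\mathcal P$ and all cells of levels $j$ and $j+1$. If (3) does not hold, declare failure and fill the remaining groups arbitrarily. Otherwise treat each cell $I$ of level $j$ as follows.

*Weights.* By (3), every child $I'$ of $I$ has at least $np_{j+1}|I'|/2$ unused points. Hence $\sum_Ig(X_i)^2\ge c\,np_{j+1}|I|\sup_Ig^2$ on $\mathcal P$. There is therefore a unique $g_I\in\mathcal P$ with
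$$\sum\nolimits_Ig_I(X_i)g(X_i)=e(I,g)\qquad\text{for all }g\in\mathcal P.$$
Taking $g=g_I$ shows that $\sup_I|g_I|\le C\lambda^{-1/4}$. By (2), the weights
$$w_i=\frac{q_j}{p_{j+1}}\big(1-g_I(X_i)\big)$$
lie in $[0,1]$. Writing $\mathrm{av}_I$ for the average over $I$, they satisfy
$$\sum\nolimits_Iw_i\,g(X_i)=m_j\,\mathrm{av}_I\,g,\qquad g\in\mathcal P.\tag{4}$$

*Rounding.* The weight vectors with entries in $[0,1]$ that satisfy (4) form a polytope. Each vertex has at most $\dim\mathcal P$ fractional entries. Draw a random vertex with mean $w$. Its fractional entries have an integer sum, so they can be rounded at random to zeros and ones while preserving their means and their sum. This device comes from Beck and Fiala (1981) and from the balanced sampling of Deville and Tillé (2004).

The result is a group $G_I$ of exactly $m_j$ points. Its error
$$\rho_I(g)=\sum_{i\in G_I}g(X_i)-m_j\,\mathrm{av}_I\,g$$
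vanishes on constants. Thus, for $g\in\mathcal P$,
$$E[\rho_I(g)\mid\text{design, earlier roundings}]=0,\qquad|\rho_I(g)|\le C\,\mathrm{osc}_I\,g.\tag{5}$$
After a failure we define $\rho_I=0$, so that (5) always holds.

List the groups in a fixed order, followed by the unused observations. The group sizes are deterministic, so every sum $S_I=\sum_{i\in G_I}y_i$ can be read from the list.

## 4 Function Spaces

Let $\ell$ be the largest integer less than $\alpha$. The ball $\Lambda^\alpha(M)$ consists of the functions of period one in each variable whose derivatives up to order $\ell$ are bounded by $M$, and whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $M$. We use two standard facts about $f\in\Lambda^\alpha(M)$.

- **(Taylor)** On a cube of side $s$, $f$ is within $Cs^\alpha$ of a member of $\mathcal P$ whose oscillation there is at most $Cs$.
- **(Jackson)** For $L\ge1$, $f$ is uniformly within $CL^{-\alpha}$ of a trigonometric polynomial with frequencies $|k|<L$. Hence its Fourier coefficients satisfy $\sum_{|k|\ge L}|f_k|^2\le CL^{-2\alpha}$.

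In particular, $\Lambda^\alpha(M)$ lies in a periodic Sobolev ball of any order less than $\alpha$.

We also use the following result of Reiß (2008, Theorem 2.8 and Section 4). *On a periodic Sobolev ball of order greater than $d/2$, both model (1) and regression on a regular grid of $n$ points are asymptotically equivalent to the white noise experiment $dY=f\,dx+\sigma n^{-1/2}d\mathbb W$.* We need the grid statement only for $d=1$ and Hölder balls, where it is due to Brown and Low (1996).

## 5 Loss of Information

**Theorem 1** *Fix $d\ge1$ and $\alpha,M,\sigma>0$ in model (1), and let $\alpha_d=\max(d/2,\,d^2/8)$.*

*(a) If $\alpha>\alpha_d$, the balanced order with $B=0$ has $\delta_n\to0$.*

*(b) If $\alpha\le\alpha_d$, every sequence of records with $B=O(n)$ has $\liminf\delta_n>0$. If $\alpha<\alpha_d$, there is $c>0$ such that this remains true whenever $B\le cn\log n$.*

*(c) For every $\alpha>0$ there are records with $B=O(n\log n)$ and $\delta_n\to0$.*

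Away from the threshold, then, either no bits are needed or order $n\log n$ are.

**Theorem 2** *Let $d=1$ and $1/2<\alpha\le1$, and require $Z_1\le\dots\le Z_n$. There are $B_n$-bit records with $\delta_n\to0$ if and only if $B_n/n^{1/\alpha-1}\to\infty$.*

**Theorem 3** *Let $d=1$, let the design be iid uniform, and let $N=n-r$ with $0\le r\le n/4$.*

*(a) Suppose that, given the design, the responses are independent with laws $P_{X_i}$. Suppose that for fixed $R>0$ and $\beta>1/2$,*
$$\chi^2(P_x\,\|\,P_{x'})\le R|x-x'|^{2\beta}\qquad\text{whenever }|x-x'|\le1/R.$$
*If $r/\sqrt n\to\infty$, the halving order satisfies*
$$\mathrm{TV}\Big(\mathrm{Law}(y_{\pi(1)},\dots,y_{\pi(N)}),\ \bigotimes_{i=1}^NP_{i/N}\Big)\to0\tag{6}$$
*uniformly over such families. This includes model (1) with $\alpha>1/2$. In that model $\delta_n\to0$ as well, provided $r\le n^{3/4}$.*

*(b) In model (1), suppose that some ordering based on the design achieves (6) uniformly over $\Lambda^\alpha(M)$. Then $\alpha>1/2$ and $r/\sqrt n\to\infty$.*

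*(c) In model (1), let $0<\alpha\le1/2$ and $r/\sqrt n\to\infty$. Suppose an estimator satisfies $\|\hat f(y)-\hat f(y')\|\le CN^{-1/2}\|y-y'\|$ on $\mathbb R^N$. Then its root mean integrated squared errors under the halving order and under equispaced sampling differ by $o(n^{-\alpha/(2\alpha+1)})$, uniformly over $\Lambda^\alpha(M)$.*

The halving order uses neither the smoothness nor the noise law, and (6) needs no periodicity. Part (c) covers block James–Stein thresholding, because the wavelet transform is orthogonal and the map $x\mapsto(1-c/\|x\|^2)_+\,x$ is $2$-Lipschitz.

## 6 Proofs

### 6.1 Theorem 1(a)

Let $\xi_k$, $k\in\mathbb Z^d$, be the Fourier coefficients of standard real white noise. The separate treatment of low and high frequencies in the next lemma follows Brown et al. (2002) and Reiß (2008).

**Lemma 1** *Suppose we observe $T_k=A_kf_k+\sigma(Q_k/n)^{1/2}\xi_k$, with known even sequences $0\le A_k\le Q_k\le1$. If*
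$$\sum_{|k|\le1/h}(1-A_k)^2+n\sup_{f}\sum_{|k|>1/h}(1-A_k)^2|f_k|^2\to0,\tag{7}$$
*then the white noise experiment can be simulated with total variation error tending to zero uniformly in $f$.*

*Proof.* For $|k|\le1/h$, divide by $A_k$. The mean is then correct, and the variance is off by a factor $1+O(1-A_k)$. For $|k|>1/h$, add independent noise to bring the variance to $\sigma^2/n$. The Kullback–Leibler divergence from white noise is at most a constant times (7). ∎

**Step 1: failure is unlikely.** Suppose level $j$ is reached without failure. For a cell $I$ of level $j$ or $j+1$,
$$e(I,g)=\Big(\sum_{i=1}^ng(X_i)1_I(X_i)-n\int_Ig\Big)-\sum_{I'}\rho_{I'}(g),$$
where $I'$ runs over the cells of levels $j+1,\dots,J$ contained in $I$. There are at most $n|I|$ such cells, and $n|I|\ge\lambda^2$.

The right side of (3) is at least $\lambda^{3/4}(n|I|)^{1/2}\sup_I|g|$. Apply Bernstein's inequality to the first term of $e(I,g)$ and, using (5), Azuma's inequality to the second. For a fixed $g$, any fixed fraction of this bound is exceeded with probability at most $4\exp(-c\lambda^{3/2})$. A union bound over a rescaled basis of $\mathcal P$ and over $O(n)$ cells shows that failure has probability $o(1)$.

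**Step 2: Fourier transform of the group sums.** Let $\eta_I$ be $\rho_I$ applied to the Taylor polynomial of $f$ on $I$. By (5), the $\eta_I$ are martingale differences with $|\eta_I|\le Cs_j$. If there is no failure,
$$S_I=m_j\,\mathrm{av}_If+\eta_I+O(m_js_j^\alpha)+\sigma\sqrt{m_j}\,\zeta_I.$$
Here the $\zeta_I$ are iid standard normal and independent of the design and the roundings.

Put $L_1=\lambda n^{1/(2\alpha)}$. Since $\alpha>d/2$, we have $2L_1<b^J$. For $|k|\le L_1$ define
$$T_k=\frac1n\sum_{j:\,2|k|<b^j}\ \sum_{I\text{ of level }j}S_I\,e^{-2\pi ik\cdot t_I},$$
where $j_0\le j\le J$ in all sums. We identify $(T_k)$ with an element of the space $V$ of real trigonometric polynomials with frequencies $|k|\le L_1$.

The characters with $2|k|<b^j$ are orthogonal on the centers of level $j$. Averaging over a cell multiplies the $k$th character by
$$\omega_j(k)=\prod_{l=1}^d\frac{\sin(\pi k_ls_j)}{\pi k_ls_j}\in[0,1].$$
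Apply Jackson's theorem and Bessel's inequality at each level. If there is no failure, this gives
$$T_k=A_kf_k+\sigma(Q_k/n)^{1/2}\xi_k+\hat\eta_k+\mathrm{rem}_k,$$
$$A_k=\sum_{j:\,2|k|<b^j}q_j\omega_j(k),\qquad Q_k=\sum_{j:\,2|k|<b^j}q_j\ \ge q_J\ge\tfrac12.$$
Here $\hat\eta$ is the transform of the $\eta_I$, and
$$\|\mathrm{rem}\|\le C\sum_jq_js_j^\alpha\le C\lambda n^{-1/2}h^{\alpha-d/2}=o(n^{-1/2}).$$
Conditioning on the design and the roundings shows that deleting the remainder costs $o(1)$ in total variation.

**Step 3: the rounding errors are undetectable.** For $v\in V$, let $v_j$ be its part with $2|k|<b^j$. Then
$$\langle\hat\eta,v\rangle=\frac1n\sum_j\sum_{I\text{ of level }j}\eta_Iv_j(t_I),\qquad\sum_{I\text{ of level }j}v_j(t_I)^2\le K_j\|v\|^2.$$
Let $\tilde\eta_k=\hat\eta_k/(\sigma\sqrt{Q_k/n})$. Hoeffding's lemma, applied successively to the $\eta_I$, gives $Ee^{\langle\tilde\eta,v\rangle}\le e^{\tau\|v\|^2/2}$ with
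$$\tau=\frac Cn\sum_js_j^2K_j\le C\lambda\,n^{-\min(1,\,2/d)}.$$

Let $\tilde\eta'$ be an independent copy of $\tilde\eta$, and let $\xi$ be an independent standard normal vector in $V$. The second moment formula for Gaussian mixtures (Ingster and Suslina, 2003) yields
$$1+\chi^2(\xi+\tilde\eta\,\|\,\xi)=Ee^{\langle\tilde\eta,\tilde\eta'\rangle}\le Ee^{\tau\|\tilde\eta'\|^2/2}=Ee^{\sqrt\tau\langle\xi,\tilde\eta'\rangle}\le(1-\tau^2)^{-\dim V/2}.$$
Because $\alpha>\alpha_d$,
$$\tau^2\dim V\le C\lambda^{d+2}n^{d/(2\alpha)-\min(2,\,4/d)}\to0.$$
So $\hat\eta$ can also be deleted at a cost of $o(1)$.

**Step 4: condition (7).** Set $A_k=Q_k=0$ for $|k|>L_1$, and let $\gamma=\min(2,d/2)<\alpha$. For $|k|\le L_1$,
$$1-A_k\le p_{j_0}+C\sum_jq_j\min\big(1,|k|^2s_j^2\big)\le C\lambda^2\Big(\max(|k|,h^{-1})\,n^{-1/d}\Big)^\gamma.$$
The last step uses (2), the inequality $\min(1,x^2)\le x^\gamma$, and $s_j\ge n^{-1/d}$. Since $nh^{2\alpha}=h^{-d}$, the expression in (7) is at most
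$$C\lambda^4h^{-d-2\gamma}n^{-2\gamma/d}+CnL_1^{-2\alpha}.$$
The second term tends to zero. The first does so when $\alpha>d^2/(4\gamma)$, and $d^2/(4\gamma)=\alpha_d$.

By Lemma 1 the list simulates white noise. By Reiß's theorem, white noise simulates the full data. ∎

### 6.2 Two copies of the design, and Theorem 1(c)

Given $W$, let $Z'$ be a conditionally independent copy of $Z=(Z_1,\dots,Z_n)$. The statistician can draw $Z'$, attach it to the listed responses, and shuffle the pairs. Therefore
$$\delta_n\le\sup_fE\min\big(1,\|f(Z)-f(Z')\|/\sigma\big),\tag{8}$$
where $f(Z)=(f(Z_i))_{i\le n}$. Recording each point to accuracy $n^{-1/\min(\alpha,1)}$ takes $O(n\log n)$ bits and makes (8) tend to zero. This proves Theorem 1(c).

For the lower bounds we show that $Z$ and $Z'$ must be far apart. Summing over the values of $W$ gives, for any measurable set $\mathcal A$,
$$P\big((Z,Z')\in\mathcal A\big)\le2^B\sup_{z'}P\big((Z,z')\in\mathcal A\big).\tag{9}$$

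**Lemma 2** *Let $\kappa=\frac12n^{-1/d}2^{-(8+4B/n)/d}$. For every $B$-bit record, with probability at least $1-2^{-n}$, at least $3n/4$ indices satisfy $|Z_i-Z_i'|\ge\kappa$.*

*Proof.* For fixed $z'$, the $\kappa$-neighborhoods of its points cover a volume $v\le2^{-8-4B/n}$. The probability that at least $n/4$ sample points fall in this set is at most $2^nv^{n/4}\le2^{-n-B}$. Now apply (9). ∎

**Lemma 3** *Let $\kappa=\kappa_n\le1/2$. If $n\kappa^{2\alpha}$ and $n^{-1}\sum_iP(|Z_i-Z_i'|\ge\kappa)$ are both bounded away from zero, then $\liminf\delta_n>0$.*

*Proof.* Let $c_0>0$ be a lower bound for the second quantity, and let $L=\lceil1/\kappa\rceil$. Consider
$$f(x)=t\sigma\sqrt{2/n}\,\cos(2\pi k\cdot x+\vartheta),\qquad|k|\le L.$$
For all sufficiently small fixed $t>0$, we have $\pm f\in\Lambda^\alpha(M)$. Put $v=f(Z)/\sigma$ and $v'=f(Z')/\sigma$.

When $|x|\ge\kappa$, the Dirichlet kernel formula shows that the average of $\cos(2\pi k\cdot x)$ over $|k|\le L$ is at most $1/4$. Averaging over $k$ and over a uniform phase $\vartheta$, we find a choice for which
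$$\tfrac12E\|v-v'\|^2\ge3c_0t^2/4.$$
This $k$ is nonzero. Hence $E\|v\|^2=t^2$, and $\|v\|\to t$ in probability. Moreover,
$$E\|E[v\mid W]\|^2=E\|v\|^2-\tfrac12E\|v-v'\|^2\le t^2(1-3c_0/4).$$

Relative to $N(0,I)$, half the difference of the densities of $N(v,I)$ and $N(-v,I)$ is $e^{-\|v\|^2/2}\sinh\langle v,y\rangle$. Since $\|v\|\le\sqrt2\,t$, this equals $\langle v,y\rangle+O(t^3)$ in $L^2$. Consequently
$$\mathrm{TV}(P_f^{\rm full},P_{-f}^{\rm full})=\sqrt{2/\pi}\,E\|v\|+O(t^3),$$
$$\mathrm{TV}(P_f^{\rm record},P_{-f}^{\rm record})=\sqrt{2/\pi}\,E\|E[v\mid W]\|+O(t^3).$$
For small fixed $t$, the first exceeds the second by an amount bounded away from zero. That amount is at most $2\delta_n$. ∎

### 6.3 Theorem 1(b)

Take $\kappa$ from Lemma 2. If $d\le4$, then $\alpha_d=d/2$, and each hypothesis of (b) gives $n\kappa^{2\alpha}\ge c$. Lemmas 2 and 3 finish the proof in this case.

Now let $d>4$. A ball of lower smoothness contains a ball of higher smoothness, so we may assume $d/2<\alpha\le d^2/8$. Rescale so that $\sigma=1$. Put
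$$L=\lceil1/h\rceil,\qquad K=L^d,\qquad\tau=(L\kappa)^2\le1.$$
Then $K^2=o(n)$. The inequality $(d/2+2)/(2\alpha+d)\ge2/d$ is equivalent to $\alpha\le d^2/8$. Thus each hypothesis of (b) gives
$$K\tau\ge c\sqrt K.\tag{10}$$
We compare Bayes performance on a hypercube, as in Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018).

**Step 1: the prior.** Fix a smooth function $0\le\varphi\le1$ that is supported in $(-\frac12,\frac12)^d$, is even in each coordinate, and equals $1$ on a set of volume at least $0.9$. Cut the cube into $K$ cells of side $1/L$. For $x$ in cell $I$, put $z=L(x-t_I)$. Let $\Psi(x)\in\mathbb R^{(d+1)K}$ have block $I$ equal to $\varphi(z)(1,z)$ and all other blocks zero.

Let $\theta$ be uniform on $\{\pm1\}^{(d+1)K}$, and set
$$f_\theta=a\langle\theta,\Psi\rangle,\qquad a=a_0\sqrt{K/n}.$$
Since $a\le Ca_0L^{-\alpha}$, every $f_\theta$ lies in $\Lambda^\alpha(M)$ if the constant $a_0$ is small.

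**Step 2: the full data.** Define
$$T=a\sum_iy_i\Psi(X_i),\qquad\Gamma=a^2\sum_i\Psi(X_i)\Psi(X_i)^\top.$$
The matrix $\Gamma$ is block diagonal. Each block of $\Gamma_0=E\Gamma$ is the same fixed positive diagonal matrix. In Frobenius norm,
$$E\|\Gamma-\Gamma_0\|_F^2\le CK^2/n\to0.$$

The posterior is proportional to $\exp(\langle\theta,T\rangle-\theta^\top\Gamma\theta/2)$, so its blocks are independent. Let $\mu$ be its mean. If $\Gamma$ were replaced by $\Gamma_0$, the mean would be $\tanh T$, taken coordinatewise. Within a block, derivatives of the mean with respect to $\Gamma$ are covariances of bounded variables. Hence
$$\|\mu-\tanh T\|\le C\|\Gamma-\Gamma_0\|_F=o_P(1).\tag{11}$$

We may write $T=\Gamma\theta+\Gamma^{1/2}\xi$, with $\xi$ standard normal and independent of $(X,\theta)$. Since $\|\Gamma^{1/2}-\Gamma_0^{1/2}\|_F\le C\|\Gamma-\Gamma_0\|_F$, the vector $T$ is within $o_P(1)$ of $\Gamma_0\theta+\Gamma_0^{1/2}\xi$, whose blocks are iid. Thus, for a constant $v_0$,
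$$\|\mu-\theta\|^2=v_0K+O_P(\sqrt K).\tag{12}$$

**Step 3: the record cannot reproduce $\tanh T$.** We claim that for some constant $\eta>0$,
$$P\big(\|\hat\theta-\tanh T\|^2\le\eta K\tau\big)\to0\tag{13}$$
uniformly over all estimators $\hat\theta$, randomized or not, that are based on the record.

Let $\mathcal G$ be the event that each cell has at most $2n/K$ points, at least $3n/4$ points have $\varphi=1$, and $\|T\|^2\le C_1K$. For suitable $C_1$, $P(\mathcal G)\to1$.

Let $P_0$ denote the law under $f=0$. On $\mathcal G$, the marginal likelihood ratio of the data with respect to $P_0$ is at most $\max_\theta e^{\langle\theta,T\rangle}\le e^{C_2K}$. It therefore suffices to prove that
$$p_0:=P_0\big(\mathcal G,\ \|\hat\theta-\tanh T\|^2\le\eta K\tau\big)\le e^{-(C_2+1)K}.$$

Under $P_0$, the listed responses form a standard normal vector independent of $(Z,W)$. Define $T'$ and $\mathcal G'$ from the same list, with $Z'$ in place of $Z$. Condition on the record and on $\hat\theta$, and apply Jensen's inequality:
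$$p_0^2\le P_0\big(\mathcal G\cap\mathcal G',\ \|\tanh T-\tanh T'\|^2\le4\eta K\tau\big).\tag{14}$$

Fix $Z,Z'$ satisfying the conclusion of Lemma 2 and the design conditions in $\mathcal G\cap\mathcal G'$. Then $T-T'$ is centered normal with covariance $a^2\sum_iD_iD_i^\top$, where $D_i=\Psi(Z_i)-\Psi(Z_i')$.

There is a set $S$ of at least $n/2$ indices for which $\varphi=1$ at $Z_i$ and $|Z_i-Z_i'|\ge\kappa$. For these indices, $\|D_i\|^2\ge c\tau$. Indeed, if the two points lie in different cells, then $\|D_i\|\ge1$. If they lie in the same cell, then
$$\|D_i\|^2=(1-\varphi(z'))^2+\|z-\varphi(z')z'\|^2\ge c\|z-z'\|^2.$$
So the covariance dominates $c\tau H$, where
$$H=\frac Kn\sum_{i\in S}\frac{D_iD_i^\top}{\|D_i\|^2}.$$
We have $\operatorname{tr}H\ge K/2$. Each $D_i$ is supported on the blocks of $Z_i$ and $Z_i'$, and each block occurs at most $4n/K$ times. Hence the eigenvalues of $H$ are at most $4$.

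On $\mathcal G\cap\mathcal G'$, both $T$ and $T'$ are bounded by a constant outside a set of at most $K/16$ coordinates. On bounded intervals, $\tanh$ has a Lipschitz inverse. The event in (14) therefore implies
$$\|(T-T')_U\|^2\le C_3\eta K\tau\tag{15}$$
for some coordinate set $U$ that omits at most $K/16$ coordinates.

For each fixed such $U$, the eigenvalues $\nu_l$ of the submatrix $H_U$ lie in $[0,4]$ and sum to at least $K/4$. Apply Markov's inequality to $\exp(-\|(T-T')_U\|^2/(2\eta\tau))$. The conditional probability of (15) is at most
$$e^{C_3K/2}\prod_l(1+c\nu_l/\eta)^{-1/2}\le e^{C_3K/2}(1+4c/\eta)^{-K/32},$$
by concavity of the logarithm. Summing over $U$ gives
$$p_0^2\le2^{-n}+2^{(d+1)K}e^{C_3K/2}(1+4c/\eta)^{-K/32}.$$
Since $K=o(n)$, a small enough $\eta$ proves (13).

**Step 4: a bounded loss.** By (10), (11) and (13), $\|\hat\theta-\mu\|^2\ge c\sqrt K$ with probability tending to one. Given the full data and $\hat\theta$, the variable $\langle\hat\theta-\mu,\mu-\theta\rangle$ has mean zero and variance at most $(d+1)\|\hat\theta-\mu\|^2$. By Chebyshev's inequality, there is $c_1>0$ such that, with probability tending to one,
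$$\|\hat\theta-\theta\|^2\ge\|\mu-\theta\|^2+c_1\sqrt K.$$

By (12) and the pigeonhole principle, there are numbers $t_n$ and $c_2>0$ with
$$P\big(t_n-c_1\sqrt K<\|\mu-\theta\|^2\le t_n\big)\ge c_2.$$
It follows that
$$P(\|\hat\theta-\theta\|^2\le t_n)\le P(\|\mu-\theta\|^2\le t_n)-c_2+o(1).$$
Given any kernel $\mathcal K$, take $\hat\theta$ to be the function $\mu$ evaluated on its output. We obtain $\delta_n\ge c_2-o(1)$. ∎

### 6.4 Theorem 2

**Sufficiency.** Choose integers $D\le n$ with $D/n^{1/\alpha-1}\to\infty$ and $D=o(B)$, and put $g=\lceil n/D\rceil$. Let $U_0=0$ and $U_i=Z_i-i/(n+1)$. The beta law of spacings gives $E(U_i-U_j)^2\le|i-j|/n^2$.

Round $U_0,U_g,U_{2g},\dots$ to the nearest multiples of $\sqrt g/n$. In these units, the successive differences form an integer vector with at most $D$ entries and expected $\ell^1$ norm at most $2D$. Let $W$ be this vector if its norm is at most $B/4$, and an error symbol otherwise. An error has probability $o(1)$. The number of messages is at most $2^{2D+B/4}+1\le2^B$.

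Let $\hat Z_i$ be $i/(n+1)$ plus the last rounded value at or before index $i$. Then $E(Z_i-\hat Z_i)^2\le C/(nD)$, so by Jensen's inequality
$$E\sum_i|Z_i-\hat Z_i|^{2\alpha}\le Cn(nD)^{-\alpha}\to0.$$
Outside the error event, $Z$ and $Z'$ have the same $\hat Z$. Now (8) gives $\delta_n\to0$.

**Necessity.** Suppose $B\le Cn^{1/\alpha-1}$ along a subsequence. Put
$$D=\lfloor B\rfloor+1,\qquad g=\lfloor n/(2D+2)\rfloor,\qquad\kappa=c_0\sqrt g/n,$$
with $c_0$ a small constant. Then $g\to\infty$, and $n\kappa^{2\alpha}$ is bounded away from zero. Call an index $i$ *close* if $|Z_i-Z_i'|<\kappa$ and $Z_i\le3/4$.

Let $i'+g\le i\le n/2$, and set $Z_0=0$. Given $Z_0,\dots,Z_{i'}$, the ratio $(Z_i-Z_{i'})/(1-Z_{i'})$ has law $\mathrm{Beta}(i-i',n+1-i)$. This law is log-concave with variance at least $cg/n^2$. So if $Z_{i'}\le3/4$, the conditional density of $Z_i$ is at most $Cn/\sqrt g$.

Consider the $g$ disjoint progressions $\{o+g,\dots,o+Dg\}$, $0\le o<g$. By (9) and successive conditioning, the probability that at least half the indices of a given progression are close is at most
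$$2^B\,2^D(Cc_0)^{D/2}\le\tfrac12.$$
The expected number of indices $i\le n/2$ that are not close is therefore at least $Dg/4\ge n/20$. Since $P(Z_{\lfloor n/2\rfloor}>3/4)\to0$, Lemma 3 applies along the subsequence. ∎

### 6.5 Theorem 3

**Part (a).** Let $\mathcal S_j$ be the following ideal law of positions and responses. Each interval of the partition at depth $j$ holds as many iid uniform positions as it has slots, and each position $x$ carries an independent response with law $P_x$. Within each interval, observations are always kept in random order.

The initial count in an interval $I$ of depth $j_*$ has variance at most $n|I|$, and its mean exceeds the number of slots by $r|I|$. By Chebyshev's inequality, a shortage occurs with probability at most $2nK^2/r^2=o(1)$. Given counts with no shortage, the first step of the ordering produces exactly $\mathcal S_{j_*}$.

The operation at depth $j$ is a Markov kernel $\mathcal M_j$ on working positions and responses. We compare $\mathcal M_j\mathcal S_j$ with $\mathcal S_{j+1}$. Take an interval with $m\ge2$ slots, which has length at most $2^{1-j}$, and condition on the counts in its halves. The observations remaining in the donor half have the ideal law and are independent of the others.

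The receiving half has $m'\ge m/3$ slots, and its positions are iid uniform. A uniformly random subset $S$ of $D$ of its responses is drawn from the average of $P_x$ over the donor half. By convexity, each such position–response pair has $\chi^2$ divergence at most $c_j=R\,2^{2\beta(1-j)}$ from an ideal pair. If $S'$ is an independent copy of $S$, the whole half therefore satisfies
$$1+\chi^2\le E(1+c_j)^{|S\cap S'|}\le\sum_{l=0}^D\binom Dl\Big(\frac{c_jD}{m'}\Big)^l\le e^{c_jD^2/m'}.$$
Its Kullback–Leibler divergence is thus at most $3c_jD^2/m$. Since $ED^2\le m/4$, convexity and independence across intervals give
$$\mathrm{KL}(\mathcal M_j\mathcal S_j\,\|\,\mathcal S_{j+1})\le2^jc_j.$$

Kernels contract total variation. By Pinsker's inequality, the final output is within
$$o(1)+C\sum_{j\ge j_*}2^{-j(\beta-1/2)}=o(1)$$
of the ideal law with one uniform position in each slot. Replacing these positions by $i/N$ changes the law of the responses by a divergence of at most $RN^{1-2\beta}\to0$. This proves (6).

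In model (1), $\chi^2(P_x\|P_{x'})=\exp\{(f(x)-f(x'))^2/\sigma^2\}-1$, so we may take $\beta=\min(\alpha,1)$. By (6) and the equivalence quoted in Section 4, the list simulates white noise of level $\sigma/\sqrt N$. Multiplying that observation by $N/n$ gives the setting of Lemma 1 with $A_k=Q_k=N/n$. If $r\le n^{3/4}$, expression (7) is at most $C(r/n)^2/h\to0$. Hence $\delta_n\to0$.

**Part (b).** Let $U=N^{-1/2}\sum_{i\le N}(f(Z_i)-f(i/N))$. The statistic $N^{-1/2}\sum_{i\le N}(y_{\pi(i)}-f(i/N))$ is $U$ plus an independent $N(0,\sigma^2)$ variable. By characteristic functions, (6) forces $U\to0$ in probability along every sequence of functions in the ball.

For $f=c\cos2\pi x$,
$$|U|\ge N^{-1/2}\Big(\Big|\sum_{i\le n}f(X_i)\Big|-cr\Big).$$
The central limit theorem then forces $r/\sqrt n\to\infty$.

If $\alpha\le1/2$, the function $f=cN^{-1/2}\sin^2(\pi Nx)$ lies in the ball for small $c$. It vanishes on the grid, and
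$$U\ge\frac cN\Big(\sum_{i\le n}\sin^2(\pi NX_i)-r\Big)\ge c/4-o_P(1).$$
This is a contradiction, so $\alpha>1/2$.

**Part (c).** The inequality $(x-t)_+\le x^2/(4t)$ bounds the expected total shortage in the first step by $nK/(4r)=o(\sqrt n)$. Whether or not there is a shortage, the working positions at each depth are iid uniform within their intervals. The expected number of moves at depth $j$ is therefore at most $(2^jN)^{1/2}$.

Since $t\mapsto t^{2\alpha}$ is subadditive for $\alpha\le1/2$,
$$\frac1NE\sum_{i\le N}|Z_i-i/N|^{2\alpha}\le o(n^{-1/2})+CN^{-1/2}\sum_{j_*\le j\le\log_2N}2^{j(1/2-2\alpha)}+N^{-2\alpha}.$$
As $j_*\to\infty$, the right side is $o(n^{-1/2})+O(n^{-2\alpha}\log n)$, which is $o(n^{-2\alpha/(2\alpha+1)})$. Couple the list with equispaced data that have the same noise vector. The Hölder condition, the Lipschitz property of $\hat f$, and Minkowski's inequality give the claim. ∎

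## 7 Conclusions

- For Gaussian regression with a uniform random design over periodic Hölder balls, an ordering of the responses can replace the design exactly when $\alpha>\max(d/2,d^2/8)$.
- Above dimension four, this is stricter than the condition for equivalence with white noise.
- In one dimension, with $1/2<\alpha\le1$, sorting loses information that the halving order keeps.
- In one dimension, with $\alpha>1/2$, the halving order lets any equispaced procedure be used without modification. The number of observations dropped need only grow faster than $\sqrt n$, and no ordering based on the design can do with fewer.
- Nonuniform designs, general renewal sampling, and the exact number of bits needed at $\alpha=\alpha_d$ are not treated here.

## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* **4** 259–264.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* **3** 1–8.

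Brown, L., Cai, T., Low, M. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30** 688–707.

Brown, L. and Low, M. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24** 2384–2398.

Brown, L. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26** 279–287.

Cai, T. (1999). Adaptive wavelet estimation: A block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

Cai, T. and Brown, L. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

Chicken, E. K. (n.d.). Nonparametric regression with random sampling. Poster, Department of Statistics, Florida State University.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: The cube method. *Biometrika* **91** 893–912.

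Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Kumar, A. (2013). Bandlimited signal reconstruction from the distribution of unknown sampling locations. arXiv:1303.1285.

Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1** 101–170.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36** 1957–1982. Numbering as in arXiv:math/0607342.
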